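\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title[Stratified sampling by tilted bisections]{STRATIFIED SAMPLING BY TILTED BISECTIONS: THE OPTIMAL ORDER OF CROSSING NUMBER AND EXPECTED $L_2$-DISCREPANCY FOR EVERY DENSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fix $d\ge2$ and let $\mu$ be a probability measure on $\R^d$ that vanishes on hyperplanes. We study strata obtained by repeatedly cutting convex cells into halves of equal mass, using walls of arbitrary inclination. We prove two main results. First, the inclinations can be chosen so that, at every depth $n$, each hyperplane meets at most $C_dN^{1-1/d}$ of the $N=2^n$ cells. This improves the exponents of ham-sandwich trees and iterated Yao--Yao partitions, and the order is best possible for every density. Second, for every $N$ there is a convex partition into $N$ cells of equal mass whose stratified sample has mean squared error at most $C_dkN^{-1-1/d}$ on every convex polyhedron with $k$ facets. Hence the expected squared $L_2$-discrepancy is $O(N^{-1-1/d})$ in all affine coordinate systems at once. If $\mu$ has a density, no partition into sets of equal mass gives a better order for the anchored $L_2$-discrepancy. The constants $C_d$ do not depend on $\mu$, but they are very large.
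\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A sample used for simulation or integration should be spread out in the same way as the distribution it represents. Discrepancy measures how far it departs from this. We fix a dimension $d\ge2$ and call a Borel probability measure $\mu$ on $\R^d$ \textbf{admissible} if it gives mass zero to every hyperplane. Every measure with a density is admissible. No boundedness, smoothness or moment condition is imposed.

\textbf{$L_2$-discrepancy.} Let $\cA_k$ be the class of intersections of $k$ open half-spaces. The discrepancy function of a sample $P=\{X_1,\ldots,X_N\}$ is
\begin{equation}
\Delta(P,A)=\mu(A)-\frac1N\sum_{i=1}^N\mathbf 1_A(X_i).
\end{equation}
Given a probability measure $\rho$ on $\cA_k$, that is, on the coefficients of the half-spaces, put
\begin{equation}
L_2(P,\rho)=\Big(\int\Delta(P,A)^2\,d\rho(A)\Big)^{1/2},\qquad D_k(P)=\sup_{A\in\cA_k}|\Delta(P,A)|.
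\end{equation}
We call $\rho$ \textbf{anchored} if it is the law of the orthant $(-\infty,Z)$, where $Z$ has a positive continuous density on an open axis-parallel box of full $\mu$-measure. The box may be unbounded. The classical $L_2$-discrepancy is the case in which $\mu$ and $Z$ are uniform on the unit cube. The star discrepancy is at most $D_d$.

In \textbf{stratified sampling} one divides the space into $N$ cells of equal mass and draws one point from each. For the uniform distribution and the grid of $N=m^d$ cubes this is \textbf{jittered sampling}, a standard tool of discrepancy theory \cite{BC}. Its expected star discrepancy has order $N^{-1/2-1/(2d)}\sqrt{\log N}$ for fixed $d$, see \cite{PS,Doerr}. Kiderlen and Pausinger studied general equivolume partitions \cite{KP1} and showed that the grid is not the best convex one \cite{KP2}. Xian and Xu \cite{XX} merged two cubes of the grid and bisected their union by a wall of angle $\theta$. They found the best angle and proved
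\begin{equation}\label{xx}
\E L_2^2\le \frac{d}{N^{1+1/d}}+\frac{P(\theta)}{3^{d-2}N^3},
\end{equation}
with an explicit function $P(\theta)\le0$. A related model with unequal volumes is considered in \cite{Xu}.

The main term of \eqref{xx} comes from a count: the boundary of an anchored box passes through at most $dN^{1-1/d}$ cubes. The angle affects only the second term. For a general distribution there is no grid to start from, and we ask whether tilted bisections alone can produce the main term. For axis-parallel boxes in one fixed coordinate system, median cuts along the axes are enough. On a slanted half-space, however, such cuts may gain almost nothing over simple random sampling (Example 2). What is needed is a partition in which every hyperplane meets few cells.

This geometric problem has a long history in range searching. Suppose that every hyperplane is to meet $O(N^\beta)$ cells. In the plane, Willard \cite{Wil} obtained $\beta\approx0.774$, and the ham-sandwich tree of Edelsbrunner and Welzl \cite{EW}, which uses only bisections, gives $\beta\approx0.695$. In general dimension, iterating the theorem of Yao and Yao \cite{YY} gives convex cells of equal mass with
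$$\beta=\frac{\log(2^d-1)}{\log 2^d}.$$
This is the best bound for such cells in general dimension that we have found in the literature, see \cite{RS,MS}. The optimal exponent $1-1/d$ was reached by relaxing the requirements. Matou\v sek's simplices \cite{Mat} may overlap and hold unequal numbers of points. Chan's cells \cite{Chan} are disjoint and nested, and in the plane they can be produced by straight cuts, but their masses are only bounded from above. The cells of a polynomial partition \cite{GK} need not be convex or of equal mass.

We show that none of these relaxations is needed. First, for every admissible $\mu$ there is a single infinite sequence of bisections such that, at each depth $n$, every hyperplane meets at most
$$C_d\,N^{1-\frac1d}$$
of the $N=2^n$ cells. Second, for every $N$ there is a convex partition $\Omega$ into $N$ cells of equal mass whose stratified sample satisfies
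$$\E L_2^2(P_\Omega,\rho)\le\frac{C_d\,k}{N^{1+\frac1d}},\qquad \E D_k(P_\Omega)\le\frac{C_d\,k\sqrt{\log 2N}}{N^{\frac12+\frac1{2d}}}$$
for all $k$ and all $\rho$ on $\cA_k$ simultaneously. If $\mu$ has a density, the order of the count is optimal, and so is the order in $N$ of the $L_2$ bound for anchored $\rho$. These are results for fixed dimension. Our constants are very large, and we do not improve the constant in \eqref{xx}.

The obstacle is that a cut which suits the hyperplanes will rarely halve the mass. One can imitate it by a binary search with halving cuts, but doing so at each of about $\log N$ levels spoils the exponent. The main new step, Lemma \ref{sweeps}, reorganizes an arbitrarily fine subdivision into a bounded number of rounds of non-crossing cuts. The binary searches then cost only a polylogarithmic factor. We need them only in cells containing few intersection points of the test hyperplanes, and in those cells there is a power to spare.

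Section \ref{prelim} describes the partition models and two known tools. Section \ref{results} states the results and gives examples. Section \ref{proofs} contains the proofs, and Section \ref{conclusion} concludes.

\section{Preliminaries on stratified sampling and bisection models}\label{prelim}

From now on $\alpha=1-\frac1d$ and $\mu$ is admissible. The symbols $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

\subsection{Stratified sampling}
An \textbf{equipartition} $\Omega=\{\Omega_1,\ldots,\Omega_N\}$ consists of disjoint Borel sets of mass $1/N$. Its stratified sample $P_\Omega$ consists of independent points $X_i$ with laws $\mu(\,\cdot\mid\Omega_i)$. Put $q_i(A)=N\mu(\Omega_i\cap A)$. Then $\E\Delta(P_\Omega,A)=0$, and independence gives, as in \cite{KP1},
\begin{equation}\label{var}
\E\Delta(P_\Omega,A)^2=\frac1{N^2}\sum_{i=1}^Nq_i(A)\big(1-q_i(A)\big).
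\end{equation}

A \textbf{cell} is a nonempty open convex set, and a hyperplane \textbf{crosses} a cell if it meets it. An equipartition is \textbf{convex} if it consists of cells whose closures cover $\R^d$. Its \textbf{crossing number} $\kappa(\Omega)$ is the largest number of its cells crossed by one hyperplane. Let $A\in\cA_k$. A cell crossed by none of the $k$ bounding hyperplanes lies inside $A$ or is disjoint from $A$. So for a convex equipartition,
\begin{equation}\label{varcross}
\E\Delta(P_\Omega,A)^2\le\frac{k\,\kappa(\Omega)}{4N^2}.
\end{equation}

\subsection{Bisection models}\label{models}
The models are built in four steps.

\textbf{Step one: one wall.} To \textbf{bisect} a cell of positive mass is to cut it by a hyperplane into two cells of equal mass. Since $\mu$ is admissible, the normal direction of the wall can be prescribed at will. It plays the role of the angle $\theta$ in \cite{XX}.

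\textbf{Step two: iteration.} A \textbf{bisection tree} is a sequence $\Omega^{(0)}=\{\R^d\},\Omega^{(1)},\ldots$ in which $\Omega^{(n+1)}$ arises by bisecting every cell of $\Omega^{(n)}$. Each cell has its own wall. Thus $\Omega^{(n)}$ is a convex equipartition into $2^n$ cells. A \textbf{bisection of depth $L$} of a cell $C$ is defined in the same way, starting from $C$ and stopping at $2^L$ cells.

\textbf{Step three: any number of cells.} Write $N=\sum_j2^{n_j}$ with distinct $n_j$. Cut $\R^d$ by parallel hyperplanes into slabs of masses $2^{n_j}/N$, and apply a bisection of depth $n_j$ to the $j$th slab. The result is a convex equipartition into $N$ cells.

\textbf{Step four: an infinite sample.} Fix a bisection tree and draw $X_1$ from $\mu$. Suppose that $X_1,\ldots,X_{2^n}$ have been drawn, one in each cell of $\Omega^{(n)}$. For each $j\le2^n$, consider the cell of $\Omega^{(n)}$ containing $X_j$, and draw $X_{2^n+j}$ independently from $\mu$ conditioned on the half of it that does not contain $X_j$. This is the scrambled van der Corput construction for recursive splits, see \cite{BO}.

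\subsection{Two known tools}

\textbf{The $\varepsilon$-net theorem} (\cite{HW}, \cite[Chapter 10]{MatBook}). Consider a probability space and a family of measurable sets of VC-dimension at most $s$, and let $0<\varepsilon\le\frac12$. With probability at least $\frac34$, an independent sample of size at least $C(s)\varepsilon^{-1}\log\varepsilon^{-1}$ meets every member of the family that has measure at least $\varepsilon$.

We use this for two families. One consists of the wedges $\{f>0>g\}$, with $f,g$ affine. The other consists of the sets of hyperplanes, taken from a given finite set, that cross an open simplex. Both are defined by Boolean combinations of a bounded number of linear inequalities, so their VC-dimensions are bounded in terms of $d$.

An arrangement of hyperplanes is \textbf{simple} if any $d$ of them meet in exactly one point and no $d+1$ have a common point. Its \textbf{regions} are the components of the complement of their union. Any arrangement of $n$ hyperplanes has at most $(n+1)^d$ regions.

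\textbf{The zone theorem} (Aronov, Pellegrini and Sharir \cite{APS}). In a simple arrangement of $n\ge2$ hyperplanes, the regions that meet the boundary of a given convex body have at most $C_dn^{d-1}\log n$ vertices in total. Here a vertex is counted once for each such region.

\section{Crossing numbers and expected $L_2$-discrepancy for stratified random sampling}\label{results}

\subsection{Crossing numbers under the bisection models}

\begin{thm}\label{main}
Let $d\ge2$. Every admissible measure on $\R^d$ has a bisection tree with
\begin{equation}\label{mainbound}
\kappa(\Omega^{(n)})\le C_d\,2^{n(1-\frac1d)}\qquad\text{for all }n\ge0.
\end{equation}
Moreover, for every $N\ge1$ it has a convex equipartition $\Omega$ into $N$ cells, of the form described in Step three, with $\kappa(\Omega)\le C_dN^{1-1/d}$.
\end{thm}

The version for finite sets can be compared directly with the ham-sandwich tree.

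\begin{cor}\label{finite}
Any set of $2^n$ points in $\R^d$ can be halved recursively by hyperplanes, down to single points, with the following property. For every $\ell\le n$ and every hyperplane $h$, at most $C_d2^{\ell(1-1/d)}$ of the $2^\ell$ subsets at depth $\ell$ have points strictly on both sides of $h$. Points lying on a halving hyperplane may be assigned to either half.
\end{cor}

\subsection{Expected discrepancy bounds under the bisection models}

\begin{thm}\label{upper}
Let $d\ge2$, let $\mu$ be admissible and let $N\ge1$. Let $P$ be the stratified sample of the $N$-cell partition in Theorem \ref{main}. Then for every $k\ge1$ and every probability measure $\rho$ on $\cA_k$,
\begin{equation}\label{l2upper}
\E L_2^2(P,\rho)\le\sup_{A\in\cA_k}\E\Delta(P,A)^2\le\frac{C_d\,k}{N^{1+\frac1d}},
\end{equation}
and
\begin{equation}\label{supupper}
\E D_k(P)\le\frac{C_d\,k\sqrt{\log 2N}}{N^{\frac12+\frac1{2d}}}.
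\end{equation}
The same bounds hold for the first $N$ points of the infinite sample built from the tree in Theorem \ref{main}.
\end{thm}

\begin{rem}
The partition depends on neither $k$ nor $\rho$. One sample therefore serves for half-spaces, simplices and boxes in all orientations. For fixed $k$, the order in \eqref{supupper} is that of the expected star discrepancy of jittered sampling.
\end{rem}

\begin{thm}\label{lower}
Let $\mu$ have a density and let $\rho$ be anchored. There is $c=c(\mu,\rho)>0$ such that every equipartition $\Omega$ into $N$ sets, convex or not, satisfies
$$\E L_2^2(P_\Omega,\rho)\ge c\,N^{-1-\frac1d}.$$
Consequently, there is $c'=c'(\mu)>0$ such that every convex equipartition into $N$ cells satisfies $\kappa(\Omega)\ge c'N^{1-1/d}$.
\end{thm}

Let $N_d(t)$ be the least $N$ such that every probability measure with a density on $\R^d$ has a convex equipartition into $N$ cells of which every hyperplane misses at least $t$. Its determination is posed as Problem 1.2 in \cite{MS}. Rold\'an-Pensado and Sober\'on \cite{RS} proved that $N_d(t)/t\to1$. We obtain the order of the second term.

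\begin{cor}\label{avoid}
For $d\ge2$ and $t\ge1$,
$$t+c_d\,t^{1-\frac1d}\le N_d(t)\le t+C_d\,t^{1-\frac1d}.$$
\end{cor}

\subsection{Some examples}

\textbf{Example 1. The unit cube.} Let $\mu$ be uniform on $[0,1]^d$ and let $m\ge2$ be a power of two. Bisecting perpendicularly to $x_d,\ldots,x_1$ in cyclic order produces the grid of $m^d$ cubes. Tilting the last wall in the upper corner produces the model of \cite{XX}.

The next two examples rest on one observation. Let $\mu(A)=\frac12$, and let $X$ and $X^*$ be coupled points with laws $\mu(\,\cdot\mid A)$ and $\mu(\,\cdot\mid A^c)$. Suppose that any two cells of $\Omega$ are separated by a hyperplane that meets the segment $[X,X^*]$ with probability at most $\delta$. Then $X$ and $X^*$ lie in different cells with probability at most $N^2\delta$, so $|2q_i(A)-1|\le N^3\delta$. By \eqref{var},
\begin{equation}\label{nogain}
\E\Delta(P_\Omega,A)^2\ge\frac{1-N^6\delta^2}{4N}.
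\end{equation}
Simple random sampling gives exactly $1/(4N)$.

\textbf{Example 2. The walls must adapt to the measure.} Suppose that all walls have normals in a fixed finite set $U$. Choose orthonormal coordinates in which no element of $U$ is parallel to the last axis. Let $\mu$ be uniform on $[0,1]^{d-1}\times[-\varepsilon,\varepsilon]$, let $A=\{x_d>0\}$, and let $X^*$ be the mirror image of $X$ in $\{x_d=0\}$. Then \eqref{nogain} holds with $\delta=C(U)\varepsilon$. For each $N$ we may let $\varepsilon\to0$. So in the worst case such partitions gain nothing over simple random sampling, even among uniform distributions on convex bodies.

\textbf{Example 3. Polyhedra cannot be replaced by balls.} Let $\Theta$ be uniform on the unit sphere, $X=(1-\varepsilon)\Theta$ and $X^*=(1+\varepsilon)\Theta$. Let $\mu$ be the average of the laws of $X$ and $X^*$, and let $A$ be the unit ball. A hyperplane $\langle u,x\rangle=b$ with $|u|=1$ meets $[X,X^*]$ only if $|\langle u,\Theta\rangle-b|\le\varepsilon$. The probability of this tends to zero with $\varepsilon$, uniformly in $u$ and $b$. Thus \eqref{nogain} applies to every convex equipartition, and no bound of the form \eqref{l2upper} holds for balls uniformly in $\mu$.

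\section{Proofs}\label{proofs}

Most of the work takes place in the open simplex
$$S=\{x:\ x_1,\ldots,x_d>0,\ x_1+\cdots+x_d<1\}.$$
Call a finite set $Q$ of hyperplanes \textbf{generic} if, together with the $d+1$ facet hyperplanes of $S$, it forms a simple arrangement. Given weights $\omega:Q\to(0,\infty)$ and a cell $C\subset S$, put
$$
w(C)=\sum_{\substack{h\in Q\\ h\text{ crosses }C}}\omega(h),\qquad
v(C)=\sum_{\substack{\{h_1,\ldots,h_d\}\subset Q\\ h_1\cap\cdots\cap h_d\subset C}}\omega(h_1)\cdots\omega(h_d).
$$
The second sum runs over $d$-element subsets, so $v(C)$ is the weighted number of vertices in $C$. Both $w$ and $v$ increase with $C$. Distinguishing cells by their number of vertices is an idea of Chazelle \cite{Chaz}, which is also central in \cite{Chan}. The key estimate is the following.

\begin{lma}\label{local}
There are an integer $L\ge1$ and a number $\Lambda$, depending only on $d$, with the following property. Put $B=2^L$. For every admissible $\mu$, every weighted generic $Q$ and every cell $C\subset S$ with $\mu(C)>0$, some bisection of depth $L$ of $C$ has final cells $C_1,\ldots,C_B$ with
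\begin{equation}\label{localbound}
\sum_{i=1}^Bw(C_i)\le\frac{B^\alpha}{4(d+1)}\,w(C)+\Lambda\,v(C)^{1/d}.
\end{equation}
\end{lma}

\subsection{Proof of Lemma \ref{local}}
Only cells with few vertices need an argument. We subdivide such a cell without regard to $\mu$, reorganize the subdivision into a bounded number of rounds, and then imitate these rounds by bisections.

A \textbf{dissection} of a cell $D$ is a finite family of disjoint cells in $D$ whose union is dense in $D$. The first lemma is a standard cutting estimate, compare \cite{dBS}.

\begin{lma}\label{cut}
Let $K$ be sufficiently large in terms of $d$. Let $D\subset S$ be a cell with $w(D)>0$ and $v(D)\le\frac12K^{-2d}w(D)^d$. Then $D$ has a dissection into at most $K^{d-3/4}$ cells, each of which is the intersection of $D$ with an open simplex and has $w\le w(D)/K$.
\end{lma}

\begin{proof}
Let $n=\lceil K^{1+1/(8d)}\rceil\le K^2$. Draw $n$ hyperplanes independently from those members of $Q$ that cross $D$, with probabilities $\omega(h)/w(D)$. The probability that $d$ distinct sampled hyperplanes meet in $D$ is at most $n^dv(D)/w(D)^d\le\frac12$. By the $\varepsilon$-net theorem with $\varepsilon=1/K$, there is therefore a sample $H$ with two properties:
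\begin{itemize}
\item $H$ has no vertex in $D$;
\item if an open simplex $\sigma$ meets $D$ and is crossed by no member of $H$, then $w(D\cap\sigma)\le w(D)/K$.
\end{itemize}

Add the facet hyperplanes of $S$ to $H$, and consider the regions of this arrangement that meet $D$. They lie in $S$, their closures are simple polytopes, and none of their vertices lies in $D$. Choose a compact convex body $D'\subset D$ that meets all of them. Each of these regions also has points outside $D'$, near its vertices, so it meets $\partial D'$. By the zone theorem they have at most $C_dn^{d-1}\log n$ vertices in total.

The barycentric subdivision of a simple polytope has $d!$ simplices per vertex. We thus obtain at most $C_dn^{d-1}\log n\le K^{d-3/4}$ disjoint open simplices, none of them crossed by $H$. Their nonempty intersections with $D$ form the required dissection.
\end{proof}

A \textbf{sweep} of a cell $D$ is a family of $s\ge1$ hyperplanes
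$$x_j=\varphi_i(x_1,\ldots,x_{j-1}),\qquad i=1,\ldots,s,$$
with a common index $j$, such that each of them crosses $D$ and $\varphi_1<\cdots<\varphi_s$ on $D$. It cuts $D$ into $s+1$ cells, called \textbf{slices}. A \textbf{sweep tree} $\cT$ is a finite rooted tree of cells in which the children of each inner node $D$ are the slices of a sweep of $D$. If that sweep has $s(D)$ hyperplanes, put
$$\cost(\cT)=\sum_{D\text{ inner}}s(D)\,w(D).$$
We fix the constants
$$J=d^22^{d+2},\qquad R=dJ.$$

\begin{lma}\label{sweeps}
Let $K$ be sufficiently large in terms of $d$, and put $r=K^J$. Let $C\subset S$ be a cell with $w(C)=1$ and $v(C)\le\frac12(K^2r)^{-d}$. Then there is a sweep tree $\cT$ with root $C$ and depth at most $R$ such that every leaf has $w\le1/r$ and $\cost(\cT)\le r^{d-3/2}$.
\end{lma}

\begin{proof}
We divide the proof into three parts.

\textbf{First, we construct nested dissections} $\cD_0=\{C\},\cD_1,\ldots,\cD_J$ of $C$ with
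\begin{equation}\label{levels}
|\cD_\ell|\le K^{\ell(d-3/4)},\qquad w(D)\le K^{-\ell}\quad\text{for }D\in\cD_\ell.
\end{equation}
Let $D\in\cD_\ell$ with $\ell<J$. If $w(D)\le K^{-\ell-1}$, keep $D$ as it is and put $G(D)=\emptyset$. Otherwise $w(D)>1/r$, so
$$v(D)\le v(C)\le\tfrac12K^{-2d}w(D)^d.$$
In this case dissect $D$ by Lemma \ref{cut}, and let $G(D)$ be the set of facet hyperplanes of the simplices used. In both cases $|G(D)|\le K^d$ for large $K$, and every cell in $D$ that is not crossed by $G(D)$ lies in a member of $\cD_{\ell+1}$.

\textbf{Second, we eliminate variables,} as in the search method of Dobkin and Lipton \cite{DL}. Fix $D$ and put $G_d=G(D)$. Suppose that $G_j$ is a set of hyperplanes whose equations involve only $x_1,\ldots,x_j$. Let $F_j$ consist of those members whose equations do involve $x_j$, and write each of them as $x_j=\varphi(x_1,\ldots,x_{j-1})$. Let $G_{j-1}$ consist of $G_j\setminus F_j$ and of the hyperplanes $\{\varphi=\varphi'\}$, for all pairs in $F_j$ with $\varphi-\varphi'$ not constant.

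Then $G_0=\emptyset$, $G_j\subset F_1\cup\cdots\cup F_j$ and $|G_{j-1}|\le|G_j|^2$. So the set $F(D)=F_1\cup\cdots\cup F_d$ contains $G(D)$, and
\begin{equation}\label{sizeF}
|F(D)|\le d\,K^{d2^{d-1}}.
\end{equation}
Suppose that a cell $E$ is not crossed by $F_1\cup\cdots\cup F_{j-1}$. Then no difference $\varphi-\varphi'$ of distinct members of $F_j$ has a zero in $E$. Hence the members of $F_j$ that cross $E$, if there are any, form a sweep of $E$. It follows that cutting any cell by all of $F(D)$ takes at most $d$ rounds of sweeps: cut by $F_1$, cut the pieces by $F_2$, and so on.

\textbf{Third, we build $\cT$ and count.} We proceed in stages $\ell=0,\ldots,J-1$, starting from the single piece $C$. At the start of stage $\ell$, each piece lies in a unique $D\in\cD_\ell$, and we cut it by $F(D)$ as just described. Since $G(D)\subset F(D)$, each new piece lies in a member of $\cD_{\ell+1}$. The resulting sweep tree has depth at most $dJ=R$. Its leaves have $w\le1/r$ by \eqref{levels}.

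The extra pieces created in different stages do not multiply. To see this, fix $D\in\cD_\ell$ and let $D_0\supset\cdots\supset D_\ell=D$ be its ancestors, with $D_i\in\cD_i$. By induction on $\ell$, each piece inside $D$ at the end of stage $\ell$ is the intersection of $C$ with a region of the single arrangement
$$F(D_0)\cup\cdots\cup F(D_\ell).$$
By \eqref{sizeF}, the number of these pieces is at most
$$\big(RK^{d2^{d-1}}+1\big)^d\le(2R)^dK^{d^22^{d-1}}=(2R)^dr^{1/8}.$$
A sweep with $s$ hyperplanes increases the number of pieces by $s$. So the sizes of the sweeps made inside $D$ during stage $\ell$ add up to at most $(2R)^dr^{1/8}$. Each of them is made in a cell with $w\le K^{-\ell}$. Using \eqref{levels} and $d\ge2$, we get
$$
\cost(\cT)\le(2R)^dr^{1/8}\sum_{\ell=0}^{J-1}K^{\ell(d-7/4)}\le J(2R)^d\,r^{d-13/8}.
$$
For large $K$ this is at most $r^{d-3/2}$.
\end{proof}

The measure $\mu$ enters in the next lemma.

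\begin{lma}\label{imitate}
Let $\cT$ be a sweep tree with root $C\subset S$ and depth at most $R$, whose leaves have $w\le\varepsilon$. Let $\mu(C)>0$ and $L\ge1$. Then some bisection of depth $L$ of $C$ has final cells $C_i$ with
$$\sum_iw(C_i)\le2^L\varepsilon+(2L)^R\cost(\cT).$$
\end{lma}

\begin{proof}
Let $D$ be an inner node, with sweep $x_j=\varphi_i$, $1\le i\le s$. Define affine functions $\varphi_t$ for all real $t$. Between consecutive integers in $[1,s]$, interpolate linearly in $t$. For $t\le1$ put $\varphi_t=\varphi_1+t-1$, and for $t\ge s$ put $\varphi_t=\varphi_s+t-s$. For $x\in D$, the map $t\mapsto\varphi_t(x)$ is an increasing homeomorphism of $\R$. So there is a unique number $t=\tau_D(x)$ with $x_j=\varphi_t(x)$.

The sets $\{\tau_D<t\}$ and $\{\tau_D>t\}$ are the parts of $D$ on the two sides of the hyperplane $x_j=\varphi_t$. Hence $\tau_D$ is continuous and its level sets have mass zero. Every cell of positive mass in $D$ can therefore be bisected at a level of $\tau_D$. The slices of $D$ are the preimages under $\tau_D$ of the components of $\R\setminus\{1,\ldots,s\}$.

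For a cell $E\subset C$, let $D(E)$ be the smallest node of $\cT$ that contains $E$. Our rule is to bisect $E$ at a level of $\tau_{D(E)}$ if $D(E)$ is an inner node, and arbitrarily otherwise. We apply this rule down to depth $L$.

Call a cell of this bisection an \emph{entry} of the node $D$ if it lies in $D$ and none of its proper ancestors does. Every cell of the bisection that lies in $D$ is contained in exactly one entry of $D$. Fix an inner node $D$ and an entry $E_0$ of $D$. Call a cell $E\subset E_0$ of the bisection \emph{undecided} if $D(E)=D$.

All cells between $E_0$ and an undecided cell are undecided. So two undecided cells of the same depth were separated at a level of $\tau_D$, and their images under $\tau_D$ are disjoint intervals. Each such interval contains one of the numbers $1,\ldots,s$, since otherwise the cell would lie in a slice. If an undecided cell meets a given slice, its interval contains an endpoint of the interval belonging to that slice. Consequently, at each depth,
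\begin{itemize}
\item[(a)] at most $s(D)$ cells are undecided;
\item[(b)] at most two undecided cells meet any given slice of $D$.
\end{itemize}

Let $D'$ be a slice of $D$. If $E_0\subset D'$, then $E_0$ is the only entry of $D'$ within $E_0$. Otherwise, each entry of $D'$ within $E_0$ is a half of an undecided cell that meets $D'$ and has depth less than $L$. At most one half of such a cell lies in $D'$, because a cell is the convex hull of its two halves. By (b), $E_0$ contains at most $2L$ entries of $D'$.

The root has one entry, so every node has at most $(2L)^R$ entries. By (a), for each inner node $D$ at most $(2L)^Rs(D)$ final cells $C_i$ have $D(C_i)=D$, and each of these has $w(C_i)\le w(D)$. All other final cells lie in leaves of $\cT$. Summing gives the lemma.
\end{proof}

We can now prove Lemma \ref{local}. Let $K$ be large, put $r=K^J$, and choose $L$ so that $B=2^L$ satisfies
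$$r^{d-1/2}\le B<2r^{d-1/2}.$$
Then
$$
\frac Br+(2L)^Rr^{d-3/2}\le\big(2+(2L)^R\big)r^{d-3/2},\qquad B^\alpha\ge r^{d-\frac32+\frac1{2d}}.
$$
Since $L=O_d(\log r)$ and $R$ does not depend on $K$, we can fix $K=K(d)$ so large that Lemma \ref{sweeps} applies and
\begin{equation}\label{choice}
\frac Br+(2L)^Rr^{d-3/2}\le\frac{B^\alpha}{4(d+1)}.
\end{equation}
Put $\eta=\frac12(K^2r)^{-d}$ and $\Lambda=B\eta^{-1/d}$.

If $w(C)=0$, there is nothing to prove. Both sides of \eqref{localbound} are homogeneous of degree one in the weights, so otherwise we may assume $w(C)=1$. If $v(C)\le\eta$, then \eqref{localbound} follows from Lemmas \ref{sweeps} and \ref{imitate} and from \eqref{choice}. If $v(C)>\eta$, then every bisection of depth $L$ satisfies $\sum_iw(C_i)\le B\le\Lambda v(C)^{1/d}$. \qed

\subsection{Proof of Theorem \ref{main}}
Keep $L$, $B$ and $\Lambda$ from Lemma \ref{local}. That lemma controls a weighted average over hyperplanes. We pass to a bound for each hyperplane by reweighting, following Chazelle and Welzl \cite{CW}. Treating all cells of one level with common weights is Chan's idea \cite{Chan}.

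\begin{lma}\label{reweight}
Consider $t$ disjoint cells of positive mass in $S$, and a nonempty generic set $Q$ in which each hyperplane crosses at most $\kappa$ of them. Then the cells have bisections of depth $L$ such that each $h\in Q$ crosses at most
$$\frac{B^\alpha}{2(d+1)}\,\kappa+4\Lambda t^\alpha+B\log|Q|$$
of the $Bt$ new cells.
\end{lma}

\begin{proof}
Put $\gamma=B^\alpha/(2(d+1))$. We treat the cells one at a time. At any moment, let $a(h)$ be the number of new cells crossed by $h$, and let $u(h)$ be the number of untreated old cells crossed by $h$. Use the weights
$$\omega(h)=\exp\Big(\frac{a(h)+\gamma u(h)}B\Big),\qquad W=\sum_{h\in Q}\omega(h).$$
Initially $W\le|Q|e^{\gamma\kappa/B}$.

Suppose that $i$ cells are untreated. They are disjoint, so their values of $v$ add up to at most $W^d$. Choose one of them, $C$, with $v(C)\le W^d/i$, and bisect it according to Lemma \ref{local}. Let $b(h)\le B$ be the number of its final cells crossed by $h$. Then
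$$\sum_h\omega(h)b(h)\le\frac\gamma2\,w(C)+\Lambda Wi^{-1/d}.$$
Only the weights of hyperplanes crossing $C$ change. Since $e^y\le1+2y$ on $[0,1]$, their new total is
$$
e^{-\gamma/B}\sum_{h\text{ crosses }C}\omega(h)e^{b(h)/B}
\le e^{-\gamma/B}\Big(1+\frac\gamma B\Big)w(C)+\frac{2\Lambda W}{B\,i^{1/d}}
\le w(C)+\frac{2\Lambda W}{B\,i^{1/d}}.
$$
Their old total was $w(C)$. So $W$ grows by a factor of at most $\exp(2\Lambda i^{-1/d}/B)$.

We have $\sum_{i\le t}i^{-1/d}\le t^\alpha/\alpha\le2t^\alpha$. At the end, every $h\in Q$ therefore satisfies
$$e^{a(h)/B}\le W\le|Q|\exp\Big(\frac{\gamma\kappa+4\Lambda t^\alpha}B\Big).$$
Taking logarithms gives the lemma.
\end{proof}

To pass from finitely many hyperplanes to all of them, we use a version of Matou\v sek's test set lemma \cite{Mat}.

\begin{lma}\label{test}
For every $N\ge2$ there is a generic set $Q$ with $\log|Q|\le C_d\log N$ and the following property. For every hyperplane $h$ there are at most $d+1$ members of $Q$ such that each cell of mass at least $1/N$ crossed by $h$ is crossed by one of them.
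\end{lma}

\begin{proof}
By the $\varepsilon$-net theorem there is a set $Y$ of at most $C_dN^2$ points that meets every wedge $\{f>0>g\}$ of mass at least $1/N$. We may assume that $Y$ affinely spans $\R^d$. The equations $f(y)=0$, $y\in Y$, divide the $(d+1)$-dimensional space of affine functions $f$ into closed pointed cones. These have at most $2|Y|^d$ extreme rays altogether. Choose a generator of each ray.

If two generators $f,g$ belong to a common cone, then $f(y)g(y)\ge0$ for all $y\in Y$. Hence
\begin{equation}\label{wedge}
\mu\{f>0>g\}<1/N.
\end{equation}
Since $\mu$ is admissible, dominated convergence shows that the left side is continuous at every pair of nonzero affine functions.

Replace each generator by $d+1$ nearby \emph{substitutes} whose positive hull contains it in its interior. This is an open condition, and it can be met arbitrarily close to the generator. So we can arrange that all substitutes are nonconstant, that their zero sets form a generic set $Q$, and that \eqref{wedge} holds for any two substitutes whose generators belong to a common cone. We have $|Q|\le2(d+1)|Y|^d$.

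Let $h=\{f=0\}$ and take a cone containing $f$. By Carath\'eodory's theorem for cones, $f$ is a positive combination of at most $d+1$ substitutes of generators of that cone. Suppose that $h$ crosses a cell $C$ in which none of these substitutes has a zero. Each of them then has a constant sign on $C$. Both signs occur, because $f$ has a zero in $C$. So $C$ lies in a wedge satisfying \eqref{wedge}, and $\mu(C)<1/N$.
\end{proof}

We first prove \eqref{mainbound} when $\mu(S)=1$, with $S$ in place of $\R^d$ as the root. We build the tree $L$ levels at a time. Let $\kappa_\ell$ be the largest number of cells of depth $\ell L$ crossed by one hyperplane, so that $\kappa_0=1$. Take $Q$ from Lemma \ref{test} with $N=B^{\ell+1}$, and apply Lemma \ref{reweight} to the $t=B^\ell$ cells of depth $\ell L$. The new cells have mass $1/N$, so
$$
\kappa_{\ell+1}\le\tfrac12B^\alpha\kappa_\ell+(d+1)\big(4\Lambda B^{\ell\alpha}+C_dB(\ell+1)\log B\big)
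\le\tfrac12B^\alpha\kappa_\ell+C_dB^{\ell\alpha}.
$$
Thus $y_\ell=\kappa_\ell B^{-\ell\alpha}$ satisfies $y_{\ell+1}\le\frac12y_\ell+C_d$, and it is bounded in terms of $d$. At depths between $\ell L$ and $(\ell+1)L$, a hyperplane crosses at most $B\kappa_\ell$ cells. This proves \eqref{mainbound} in $S$.

For general $\mu$, use walls perpendicular to $x_1,\ldots,x_d$ in the first $d$ rounds. The resulting $2^d$ cells are open orthants. Map such an orthant affinely onto $(0,\infty)^d$, and then onto $S$ by
$$x\mapsto\frac{x}{1+x_1+\cdots+x_d}.$$
This bijection and its inverse turn affine functions into affine functions multiplied by a positive factor. They therefore preserve sections by hyperplanes and by half-spaces. The image of the conditional measure on the orthant is admissible, and its bisection tree in $S$ pulls back to one in the orthant with the same crossing numbers. Adding over the $2^d$ orthants gives \eqref{mainbound}.

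Finally, let $N=\sum_j2^{n_j}$. In Step three, apply \eqref{mainbound} to the conditional measure on each slab, and intersect the resulting cells with the slab. This gives $\kappa(\Omega)\le C_d\sum_j2^{n_j\alpha}\le C_dN^\alpha$. \qed

\subsection{Proof of Theorem \ref{upper}}
For the stratified sample, \eqref{l2upper} follows from Fubini's theorem, \eqref{varcross} and Theorem \ref{main}.

To prove \eqref{supupper}, let $(X_i')$ be an independent copy of the sample, and let $(\xi_i)$ be independent fair signs. By symmetrization,
$$N\,\E D_k(P)\le\E\sup_{A\in\cA_k}\Big|\sum_{i=1}^N\xi_i\big(\mathbf 1_A(X_i)-\mathbf 1_A(X_i')\big)\Big|.$$
Condition on the $2N$ points. Half-spaces have VC-dimension $d+1$, so by the Sauer--Shelah lemma there are at most $M=(2N+1)^{(d+1)k}$ different coefficient vectors. Their entries lie in $\{-1,0,1\}$. Since $X_i$ and $X_i'$ share a cell, each vector has at most $k\kappa(\Omega)$ nonzero entries. The maximal inequality for subgaussian variables gives
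$$N\,\E D_k(P)\le\sqrt{2k\,\kappa(\Omega)\log 2M}\le C_d\,k\sqrt{N^\alpha\log 2N},$$
which is \eqref{supupper}.

Now consider the infinite sample. We claim that, given the cells of $\Omega^{(n)}$ that contain $X_1,\ldots,X_{2^n}$, these points are independent and follow the conditional laws on their cells. This holds for $n=0$. If it holds for $n$, then the halves containing the points are selected by independent fair coins, and the next $2^n$ points use the opposite halves. So the claim holds for $n+1$, and $(X_{2^n+j})_{j\le2^n}$ has the same law as $(X_j)_{j\le2^n}$.

By induction, every block $\{X_j:a2^\ell<j\le(a+1)2^\ell\}$ with integers $a,\ell\ge0$ is distributed as a stratified sample of $\Omega^{(\ell)}$. The first $N$ points split into such blocks of distinct sizes. For a block $P'$ of size $2^\ell$ we have shown that
$$2^\ell\big(\E\Delta(P',A)^2\big)^{1/2}\le C_d\sqrt k\,2^{\ell\alpha/2},\qquad 2^\ell\,\E D_k(P')\le C_d\,k\,2^{\ell\alpha/2}\sqrt{\ell+1}.$$
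Both assertions follow from the triangle inequality and summation over $2^\ell\le N$. \qed

\subsection{Proof of Theorem \ref{lower}}
Let $\psi(x,y)$ be the $\rho$-measure of the orthants that contain exactly one of $x$ and $y$. With $X_i'$ an independent copy of $X_i$, formula \eqref{var} gives
\begin{equation}\label{pairs}
\E L_2^2(P_\Omega,\rho)=\frac1{2N^2}\sum_{i=1}^N\E\psi(X_i,X_i').
\end{equation}
Choose a compact box $I$ inside the open box on which $Z$ lives, and a number $M$, so that the set $G$ of points of $I$ where the density of $\mu$ is at most $M$ has $\mu(G)\ge\frac34$.

There is $a>0$ with $\psi(x,y)\ge a\|x-y\|_\infty$ for all $x,y\in I$. Indeed, pick $j$ with $|x_j-y_j|=\|x-y\|_\infty$. Let $Z_j$ lie between $x_j$ and $y_j$, and let the other coordinates of $Z$ lie in fixed short intervals just above the upper endpoints of $I$. Such orthants contain exactly one of $x$ and $y$, and the density of $Z$ is bounded below there.

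Since $\mu(G^c)\le\frac14$, at least $N/2$ indices $i$ have $\mu(\Omega_i\cap G)\ge1/(2N)$. Put $\delta=\frac12(4MN)^{-1/d}$. The part of $G$ in any cube of side $2\delta$ has mass at most $1/(4N)$. So for each of these indices,
$$\mathbb P\big(X_i,X_i'\in G,\ \|X_i-X_i'\|_\infty>\delta\big)\ge\tfrac12\cdot\tfrac14.$$
Now \eqref{pairs} gives $\E L_2^2(P_\Omega,\rho)\ge a\delta/(32N)$, which is the first assertion. For the second, take $Z$ standard Gaussian and apply \eqref{varcross} with $k=d$. \qed

\subsection{Proofs of Corollaries \ref{finite} and \ref{avoid}}
For Corollary \ref{finite}, apply Theorem \ref{main} to the average of the uniform distributions on the balls of radius $\varepsilon$ around the $2^n$ points. The fractions of the balls lying in the $2^n$ cells of depth $n$ form a doubly stochastic matrix. By Hall's theorem, the points can be matched to the cells so that each cell meets the ball of its point. This defines a recursive halving of the point set.

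There are only finitely many such halvings, so one of them occurs along a sequence $\varepsilon\to0$. All walls meet a fixed bounded set, so they converge along a subsequence. The limit walls weakly separate the corresponding halves. If a subset has points strictly on both sides of $h$, then $h$ crosses its cell for all small $\varepsilon$ in the sequence. The bound now follows from \eqref{mainbound}.

For Corollary \ref{avoid}, Theorem \ref{main} shows that $N_d(t)\le N$ whenever $N-C_dN^\alpha\ge t$. Since $\alpha<1$, this holds for $N=t+\lceil C_d't^\alpha\rceil$ with $C_d'$ large enough. In the other direction, apply Theorem \ref{lower} to the standard Gaussian measure. For $N=N_d(t)$ it gives $N-t\ge c_dN^\alpha\ge c_dt^\alpha$. \qed

\section{Conclusion}\label{conclusion}

On the uniform cube, tilting one wall of the grid changes a lower-order term. For general distributions, the freedom to tilt determines the exponent. Walls with normals in a fixed finite set can leave the mean squared error on a half-space arbitrarily close to the Monte Carlo value $1/(4N)$. Suitably tilted bisections give crossing number $O_d(N^{1-1/d})$ and expected squared $L_2$-discrepancy $O_d(kN^{-1-1/d})$ on $\cA_k$ for every measure that vanishes on hyperplanes. For every density, the orders in $N$ of the crossing number and of the anchored $L_2$-discrepancy are optimal.

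Two questions are left open. The first is whether the constant in Theorem \ref{main} can be made polynomial in $d$. The second is whether a simple rule, which sees only the measure inside the current cell, can choose angles that achieve the same order.

\begin{thebibliography}{99}

\bibitem{APS} B. Aronov, M. Pellegrini and M. Sharir, On the zone of a surface in a hyperplane arrangement, \emph{Discrete Comput. Geom.} 9 (1993), 177--186.

\bibitem{BO} K. Basu and A. B. Owen, Scrambled geometric net integration over general product spaces, \emph{Found. Comput. Math.} 17 (2017), 467--496.

\bibitem{BC} J. Beck and W. W. L. Chen, \emph{Irregularities of Distribution}, Cambridge University Press, 1987.

\bibitem{dBS} M. de Berg and O. Schwarzkopf, Cuttings and applications, \emph{Internat. J. Comput. Geom. Appl.} 5 (1995), 343--355.

\bibitem{Chan} T. M. Chan, Optimal partition trees, \emph{Discrete Comput. Geom.} 47 (2012), 661--690.

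\bibitem{Chaz} B. Chazelle, Cutting hyperplanes for divide-and-conquer, \emph{Discrete Comput. Geom.} 9 (1993), 145--158.

\bibitem{CW} B. Chazelle and E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, \emph{Discrete Comput. Geom.} 4 (1989), 467--489.

\bibitem{DL} D. Dobkin and R. J. Lipton, Multidimensional searching problems, \emph{SIAM J. Comput.} 5 (1976), 181--186.

\bibitem{Doerr} B. Doerr, A sharp discrepancy bound for jittered sampling, \emph{Math. Comp.} 91 (2022), 1871--1892.

\bibitem{EW} H. Edelsbrunner and E. Welzl, Halfplanar range search in linear space and $O(n^{0.695})$ query time, \emph{Inform. Process. Lett.} 23 (1986), 289--293.

\bibitem{GK} L. Guth and N. H. Katz, On the Erd\H os distinct distances problem in the plane, \emph{Ann. of Math.} 181 (2015), 155--190.

\bibitem{HW} D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, \emph{Discrete Comput. Geom.} 2 (1987), 127--151.

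\bibitem{KP1} M. Kiderlen and F. Pausinger, Discrepancy of stratified samples from partitions of the unit cube, \emph{Monatsh. Math.} 195 (2021), 267--306.

\bibitem{KP2} M. Kiderlen and F. Pausinger, On a partition with a lower expected $\mathcal L_2$-discrepancy than classical jittered sampling, \emph{J. Complexity} 70 (2022), 101616.

\bibitem{MS} M. N. Manta and P. Sober\'on, Generalizations of the Yao--Yao partition theorem and the central transversal theorem, arXiv:2107.06233.

\bibitem{Mat} J. Matou\v sek, Efficient partition trees, \emph{Discrete Comput. Geom.} 8 (1992), 315--334.

\bibitem{MatBook} J. Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer, 2002.

\bibitem{PS} F. Pausinger and S. Steinerberger, On the discrepancy of jittered sampling, \emph{J. Complexity} 33 (2016), 199--216.

\bibitem{RS} E. Rold\'an-Pensado and P. Sober\'on, An extension of a theorem of Yao and Yao, \emph{Discrete Comput. Geom.} 51 (2014), 285--299.

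\bibitem{Wil} D. E. Willard, Polygon retrieval, \emph{SIAM J. Comput.} 11 (1982), 149--165.

\bibitem{XX} J. Xian and X. Xu, Expected $L_2$-discrepancy bound for a class of new stratified sampling models, arXiv:2204.08752.

\bibitem{Xu} X. Xu, The partition principle revisited: non-equal volume designs achieve minimal expected star discrepancy, arXiv:2603.00202.

\bibitem{YY} A. C. Yao and F. F. Yao, A general approach to $d$-dimensional geometric queries, \emph{Proc. 17th ACM Symposium on Theory of Computing} (1985), 163--168.

\end{thebibliography}

\end{document}
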